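# Hardness of Learning Fully Observed Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with few parents per vertex is determined, in total variation, by a nearly linear number of samples, and it is easy to learn once an order of its variables is known. The basic question is whether it can be learned in polynomial time without the order. In this work, we give a negative answer, assuming the subexponential security of indistinguishability obfuscation, RSA and Learning With Errors. Fully observed networks on $p$ binary variables, with at most two parents and two children per vertex, cannot be learned in time $2^{p^c}$ for some constant $c>0$. The result holds when the data come exactly from such a network and the learner may output any sampling circuit or any unnormalized density. Even the entropy cannot be estimated. Finally, we show that the exponential dependence on the interaction strength in known algorithms for discrete graphical models is unavoidable for efficient distribution learning, although it is statistically unnecessary.

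## 1 Introduction

A graphical model describes a distribution over many variables by a few small tables. The central algorithmic question about these models is whether such a description makes the distribution efficiently learnable.

Chow and Liu [CL68] answered this for trees. For undirected models of bounded interaction order, efficient algorithms were given by Abbeel, Koller and Ng [AKN06], by Klivans and Meka [KM17], and, for general alphabets and bases, by Vuffray, Misra and Lokhov [VML20]. These algorithms need a positive distribution, and their cost is exponential in the interaction strength $\gamma$. This cost is necessary for recovering parameters. It is not statistically necessary for recovering the distribution: for Bayesian networks of bounded in-degree, $\widetilde O(p)$ samples suffice whatever the tables are [BCD20]. Moreover, given a topological order, one can fit the parents of each vertex separately in polynomial time [TK05].

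Without the order, finding an optimal network is NP-hard [Höf93, Chi96, Das99, CHM04], even under a promise that a small network exists [BCGM25]. These results constrain the form of the output. They leave room for a learner that returns a larger network, a neural generator or an energy-based model, and for restricted graphs such freedom has been used to obtain efficient learners [BGJSV24]. Known lower bounds that allow any output concern other settings. They use hidden variables [KMRRSS94, BMV08], interactions of growing order [KM17], or undirected models and formulas, for which a description does not provide a sampler [DDS15, RV26]. To our knowledge, it was open whether fully observed networks of bounded in-degree are learnable in polynomial time.

In this work, we show under cryptographic assumptions that they are not, already for in-degree two. The difficulty is that such a network cannot store a key: every intermediate value is observed, and every gate can be read from the data. We therefore hide the *order*. In our networks most variables can be computed from others by several public rules, and a solution of a knapsack problem tells us how to choose among the rules without creating a cycle.

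Hiding the order does not suffice by itself, since a learner might bypass it, as Gaussian elimination does for linear rules. Our main tool for excluding every bypass is Proposition 1. It says that when the knapsack problem has a short refutation, the same pattern of rules has a linear solution with one extra degree of freedom. We use this once to remove a secret from an obfuscated program, and once to build indistinguishable networks with different entropies.

Several ingredients are borrowed. Two labels per bit come from garbled circuits [Yao86], and the way of granting only one of them is adapted from [BM89]. Our locks are modeled on witness encryption [GGSW13]. The knapsack instances come from Regev's cryptosystem [Reg09], and the hybrid arguments from [SW14, CLTV15]. The comparison between acyclic choices of rules and linear solutions is familiar from guessing numbers [Rii07].

## 2 Problem formulation

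### 2.1 Family of models

Let $\mathcal B_p$ be the set of distributions on $\{0,1\}^p$ that factor as
$$\mu(\sigma)=\prod_{v=1}^p\mu(\sigma_v\mid\sigma_{\mathrm{pa}(v)})$$
along a directed acyclic graph in which each vertex has at most two parents and two children. The tables may contain zeros. A positive $\mu\in\mathcal B_p$ is a factor model of order three. Its interaction strength, in the sense of [VML20], is the maximum of $\frac12|\ln(\mu(\sigma)/\mu(\sigma'))|$ over pairs $\sigma,\sigma'$ that differ in one coordinate.

### 2.2 Distribution learning problem

A *learner* is a randomized Boolean circuit that receives $n\ge1$ independent samples from $\mu$ and describes a distribution $\nu$. Lower bounds on its size imply lower bounds on running time. Following [KMRRSS94], we allow two kinds of description.

**Definition 1 (Samplers and evaluators).** A *sampler* for $\nu$ is a randomized circuit with output law $\nu$. An *evaluator* for $\nu$ is a circuit computing a function $E$ such that, for some constant $Z$,
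$$|E(\sigma)+\log_2\nu(\sigma)-Z|\le1$$
on the support of $\nu$, and $E=+\infty$ elsewhere.

The constant $Z$ need not be known, so evaluators include unnormalized factor models in any efficiently computable basis. The error is the total variation distance $d_{\rm TV}(\mu,\nu)$.

### 2.3 Computational assumptions

Some assumption is needed, because the problem is easy if P = NP. We write $X\approx_\kappa Y$, and speak of security at *level* $\kappa$, if no circuit of size $2^\kappa$ distinguishes $X$ from $Y$ with advantage above $2^{-\kappa}$.

**Condition 1.** The following hold for all large $\kappa$, with algorithms running in time polynomial in $\kappa$ and their input length.

- **(A1) Indistinguishability obfuscation.** A randomized algorithm $\mathrm{Obf}_\kappa$ maps each circuit to an equivalent circuit. If $C_0,C_1$ are equivalent and have the same size, polynomial in $\kappa$, then $\mathrm{Obf}_\kappa(C_0)\approx_\kappa\mathrm{Obf}_\kappa(C_1)$.
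- **(A2) RSA.** One can generate RSA keys $(N,e)$, with prime factors above $2^{\kappa+2}$, such that circuits of size $2^\kappa$ invert $x\mapsto x^e$ at a random point of $\mathbb Z_N^*$ with probability at most $2^{-\kappa}$.
- **(A3) Learning With Errors.** There are $R=\mathrm{poly}(\kappa)\ge\kappa$ and a prime $q\in[R^4,2R^4]$ such that $(A,a^\top A+\varepsilon^\top)$ is $\approx_\kappa$ to uniform. Here $A\in\mathbb Z_q^{(R-1)\times(R^2+1)}$ and $a$ are uniform, and $\varepsilon$ has independent discrete Gaussian entries of width $R^{2/3}$, truncated to $[-R,R]$.

These are the usual subexponential assumptions, with the security parameter rescaled polynomially. Obfuscation has itself been constructed from the subexponential hardness of concrete problems [JLS21].

Below, $\lambda$ is a large parameter. Every primitive is used at a level at least $\lambda$, and every construction has size polynomial in $\lambda$.

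## 3 Networks with a hidden order

In this Section, we introduce the construction and state the lower bound for samplers.

### 3.1 Rules and schedules

A *rule system* has a list of *blocks*, which are bit strings of fixed lengths, and a list of *rules*. A rule is a circuit that reads some blocks, its *body*, and computes a value for one block, its *head*. Different rules may have the same head.

A *schedule* orders the blocks. It either declares a block *free* or assigns it a rule with that head whose body comes earlier. We run a schedule by drawing the free blocks uniformly and computing the others. The resulting law is uniform on $2^H$ assignments, where $H$ is the number of free bits.

**Lemma 1 (From schedules to networks).** *Consider a rule system and any $p$ exceeding a constant multiple of its size. There is an injective map $\mathrm{Ext}$ from block assignments to $\{0,1\}^p\setminus\{0\}$, efficiently computable from the system, which keeps the blocks as coordinates and has the following property. If $P$ is the law of any schedule, then both $\mathrm{Ext}(P)$ and $\frac12\delta_0+\frac12\mathrm{Ext}(P)$ belong to $\mathcal B_p$.*

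The map does not depend on the schedule. Two schedules with the same law therefore give the same observed distribution. The proof is in Appendix A.

### 3.2 The skeleton of a knapsack instance

An *instance* is a pair $I=(B,z)$ with $B\in\mathbb Z_q^{R\times k}$ and $z\in\mathbb Z_q^R$. A *solution* is a vector $w\in\{0,1\}^k$ with $Bw=z$. A *refutation* is a vector $u\in\mathbb Z_q^R$ such that $u^\top z$ is not a subset sum of the entries of $u^\top B$. Under (A3), solvable instances can be made indistinguishable from refutable ones (Lemma 2).

Let $G$ be a finite abelian group, and put $V=(G^q)^R$. The *skeleton* of $I$ has the following blocks:

- a *secret* $s\in G$;
- *labels* $y_{i,b}\in V$, for $1\le i\le k$ and $b\in\{0,1\}$;
- *tokens* $t_{r,i,x}\in G^{2q}$, for $1\le r\le R$, $0\le i\le k$ and $x\in\mathbb Z_q$.

Its rules have the following bodies and heads. Their circuits are left unspecified for now.

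| Rule | Body | Head |
|---|---|---|
| (R1) | empty | $t_{r,0,0}$ |
| (R2) | $y_{i,b},\ t_{r,i-1,x}$ | $t_{r,i,x+bB_{ri}}$ |
| (R3) | $t_{1,k,z_1},\dots,t_{R,k,z_R}$ | $s$ |
| (R4) | $s,\ y_{1,0},\dots,y_{i-1,0},\ y_{i,b}$ | $y_{i,1-b}$ |
| (R5) | $s,\ y_{1,0},\dots,y_{k,0}$ | any token |

The *long schedule* frees $s$ and all $y_{i,0}$, then applies (R4) and (R5).

A solution $w$ gives a *short schedule*, which frees only the labels $y_{i,w_i}$. It follows the partial sums of each row of $Bw$ with (R1) and (R2), and obtains $s$ from (R3). It then applies (R4) for $i=1,\dots,k$, and obtains the remaining tokens from (R5).

For a solvable instance, any set of assignments obeying all the rules thus has at most $|V|^k$ elements. A refutation allows more.

**Proposition 1 (Linear model).** *Given a refutation of $I$, one can efficiently express every block as an integer-linear function of arbitrary values $(s,y_{1,0},\dots,y_{k,0})\in G\times V^k$, so that:*

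1. *the head of every rule is an efficiently computable integer-linear function of its body;*
2. *$y_{i,1}-y_{i,0}$ depends only on $s,y_{1,0},\dots,y_{i-1,0}$.*

### 3.3 Locks and the lower bound for samplers

A lock hides a message that a network with the right order can extract.

**Definition 2 (Lock).** A *lock* for messages $m\in\{0,1\}^M$ has three parts:

- a circuit $\mathrm{Lock}(m;\omega)$, with coins $\omega$, whose output is called the *capsule*;
- a rule system with a block named $\mathrm{out}$, whose rules may also read the capsule;
- a randomized circuit $\mathrm{Trace}(m;\omega)$ that assigns values to these blocks, with $\mathrm{out}=m$.

**Proposition 2 (Existence of locks).** *Assume (A1) and (A2). From $I$, $M$ and a level $\kappa$, one can efficiently construct a lock with two properties.*

- **(L1)** *Each solution of $I$ determines a schedule such that, for all $m$ and $\omega$, its law on the capsule $\mathrm{Lock}(m;\omega)$ is within $2^{-\kappa}$ of $\mathrm{Trace}(m;\omega)$ in total variation. Its number of free bits depends only on $R,k,q,M,\kappa$.*
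- **(L2)** *If $I$ has a refutation, then $\mathrm{Lock}(m)\approx_\kappa\mathrm{Lock}(m')$ for all $m,m'$.*

The construction uses neither a solution nor a refutation. Both propositions are proved in Appendix B.

Now consider a network that draws a random string, derives a capsule from it, and opens the capsule. Each sample displays one opening, but gives no help with any other capsule. This leads to our first main result, proved in Appendix C.

**Theorem 1 (Samplers cannot be learned).** *Under Condition 1, there is $c>0$ such that the following holds for all large $p$. For every learner of size at most $2^{p^c}$ that outputs a sampler, there is $\mu\in\mathcal B_p$ on which*
$$d_{\rm TV}(\mu,\nu)\ge1-2^{-p^c}$$
*with probability at least $1-2^{-p^c}$.*

## 4 Entropy and density estimation

The networks behind Theorem 1 are uniform on sets of known size that are defined by local constraints, so their densities are easy to learn. In this Section, we hide the size of the support as well.

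### 4.1 Indistinguishable networks with different entropies

We take the skeleton of a second instance and evaluate each of its rules through a lock. An observer then learns a rule only at the arguments that occur in the data. If the second instance is solvable, we run the short schedule. If it is refutable, we run the long schedule on the linear model.

**Theorem 2 (Hidden entropy).** *Under Condition 1, for all large $p$ there are integers $H$ and $\lambda=p^{\Omega(1)}$, and two randomly chosen distributions $\mu_0,\mu_1$ on $\{0,1\}^p\setminus\{0\}$, such that:*

1. *$\mu_b$ and $\frac12\delta_0+\frac12\mu_b$ always belong to $\mathcal B_p$;*
2. *$\mu_b$ is always uniform on exactly $2^{H+b\lambda}$ points;*
3. *for $n\le2^{\lambda/4}$, a list of $n$ samples from $\mu_0$ is $\approx_{\lambda/4}$ to a list of $n$ samples from $\mu_1$.*

In the last item, $\mu_b$ is drawn once and used for all the samples. In particular, the entropy of a network in $\mathcal B_p$ cannot be estimated efficiently to within $\lambda/3$ bits.

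### 4.2 Evaluators and the role of interaction strength

Comparing the weight of a sample with the weight of the point $0$ reveals the entropy, even without normalization. This gives our second main result.

**Theorem 3 (Evaluators cannot be learned).** *Under Condition 1, there is $c>0$ such that, for all large $p$, no learner of size at most $2^{p^c}$ outputs, for every $\mu\in\mathcal B_p$, an evaluator with $d_{\rm TV}(\mu,\nu)\le1/3$ with probability at least $2/3$.*

The hard networks contain deterministic gates. Adding noise to these gates gives a bound for positive models.

**Corollary 1 (Finite interaction strength).** *Assume Condition 1, and let $c$ be small and $p$ large enough for Theorems 1 and 3. Suppose a learner of size at most $2^{p^c}$, with either kind of output, achieves error $1/4$ with probability $9/10$ on every positive $\mu\in\mathcal B_p$ of strength at most $\gamma$. Then it uses*
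$$n\ge\frac{e^{2\gamma/3}}{20p}$$
*samples.*

For this family, an evaluator can be learned with time and samples $e^{O(\gamma)}\mathrm{poly}(p)$ [AKN06, KM17]. Corollary 1 shows that this dependence on $\gamma$ is optimal for efficient learners, up to the constant in the exponent. The proofs for this Section are in Appendix D. Table 1 places the results among the known ones.

*Table 1: Learning fully observed binary networks to constant error. The lower bounds assume Condition 1.*

| Model | Output | Complexity |
|---|---|---|
| One parent | network | polynomial time [CL68] |
| $\mathcal B_p$, order given | network | polynomial time |
| $\mathcal B_p$, unlimited time | network | $\widetilde O(p)$ samples [BCD20] |
| $\mathcal B_p$, strength $\gamma$ | evaluator | time $e^{O(\gamma)}\mathrm{poly}(p)$ [AKN06, KM17] |
| $\mathcal B_p$, strength $\gamma$, size $\le2^{p^c}$ | either kind | at least $e^{2\gamma/3}/(20p)$ samples (Corollary 1) |
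| $\mathcal B_p$ | either kind | size above $2^{p^c}$ (Theorems 1 and 3) |

## 5 Conclusion and future work

Under Condition 1, efficient learning of Bayesian networks stops at one parent per vertex. With two parents, the order of the variables can act as a trapdoor, and no freedom in the choice of hypothesis compensates for not knowing it.

Our exponent $c$ is small, and it would be interesting to obtain the result without obfuscation. The construction also relies on nearly deterministic tables. When $\gamma$ is constant, an evaluator is efficiently learnable, and we do not know whether a sampler is.

## References

- [AKN06] P. Abbeel, D. Koller, A. Ng. Learning factor graphs in polynomial time and sample complexity. JMLR, 2006.
- [BCD20] J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. EC, 2020.
- [BCGM25] A. Bhattacharyya, D. Choo, S. Gayen, D. Myrisiotis. Learnability of parameter-bounded Bayes nets. AAAI, 2025.
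- [BGJSV24] A. Bhattacharyya, S. Gayen, P. George John, S. Sen, N. V. Vinodchandran. Distribution learning meets graph structure sampling. Preprint, 2024.
- [BM89] M. Bellare, S. Micali. Non-interactive oblivious transfer and applications. CRYPTO, 1989.
- [BMV08] A. Bogdanov, E. Mossel, S. Vadhan. The complexity of distinguishing Markov random fields. RANDOM, 2008.
- [BW13] D. Boneh, B. Waters. Constrained pseudorandom functions and their applications. ASIACRYPT, 2013.
- [Chi96] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, 1996.
- [CHM04] D. M. Chickering, D. Heckerman, C. Meek. Large-sample learning of Bayesian networks is NP-hard. JMLR, 2004.
- [CL68] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. IEEE Trans. Inf. Theory, 1968.
- [CLTV15] R. Canetti, H. Lin, S. Tessaro, V. Vaikuntanathan. Obfuscation of probabilistic circuits and applications. TCC, 2015.
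- [Das99] S. Dasgupta. Learning polytrees. UAI, 1999.
- [DDS15] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. SODA, 2015.
- [GGSW13] S. Garg, C. Gentry, A. Sahai, B. Waters. Witness encryption and its applications. STOC, 2013.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
- [Höf93] K.-U. Höffgen. Learning and robust learning of product distributions. COLT, 1993.
- [JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.
- [KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- [KMRRSS94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
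- [Rii07] S. Riis. Information flows, graphs and their guessing numbers. Electron. J. Combin., 2007.
- [RV26] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- [SW14] A. Sahai, B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC, 2014.
- [TK05] M. Teyssier, D. Koller. Ordering-based search: a simple and effective algorithm for learning Bayesian networks. UAI, 2005.
- [VML20] M. Vuffray, S. Misra, A. Y. Lokhov. Efficient learning of discrete graphical models. NeurIPS, 2020.
- [Yao86] A. Yao. How to generate and exchange secrets. FOCS, 1986.

## Appendices

Appendix A collects the general tools. Appendix B proves Propositions 1 and 2. Appendix C treats samplers, and Appendix D treats entropy and evaluators.

## A About rule systems and the assumptions

### A.1 From schedules to networks

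*Proof of Lemma 1.* Write every rule as a circuit of two-input AND and XOR gates, with the constant $1$ available. Create a root vertex, a vertex for each bit of each block, and a vertex for each gate and each output wire of each rule. Implement all fan-out by binary trees of copy vertices. The tree below the root supplies every constant $1$, and has one additional leaf for each block bit. Add isolated zero vertices to reach $p$ vertices.

Given a block assignment, $\mathrm{Ext}$ sets the root to $1$ and evaluates all copies and all rule circuits.

Now fix a schedule. A bit of a derived block has one parent, the corresponding output wire of its assigned rule, and copies it. A free bit also has one parent, its own leaf below the root. It is uniform if that parent is $1$, and zero otherwise.

The graph is acyclic, because every assigned rule reads earlier blocks and the other rules feed no block. All in-degrees and out-degrees are at most two. If the root equals $1$, the law is $\mathrm{Ext}(P)$. If the root equals $0$, every vertex is zero. Taking the root to be the constant $1$, or a fair coin, gives the two claims. ∎

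### A.2 Solvable and refutable instances

Take $R$ and $q$ from (A3) at level $\lambda$, and put $k=R^2$.

**Lemma 2.** *A uniform instance has a solution with probability at least $1-2^{-\lambda}$. One can also efficiently sample an instance together with a refutation, such that the instance alone is $\approx_\lambda$ to uniform.*

*Proof.* Two distinct nonzero binary vectors are linearly independent over $\mathbb Z_q$. The vectors $Bw$, for binary $w\ne0$, are therefore uniform and pairwise independent. By Chebyshev's inequality, none equals $z$ with probability at most $q^R/(2^k-1)\le2^{-\lambda}$.

For the second claim, let $[B\mid z]$ consist of the rows of $A$ followed by the row
$$a^\top A+\varepsilon^\top+(0,\dots,0,\lfloor q/2\rfloor).$$
This matrix is $\approx_\lambda$ to uniform by (A3). For $u=(-a,1)$ we have $u^\top B=(\varepsilon_1,\dots,\varepsilon_k)$ and $u^\top z=\varepsilon_{k+1}+\lfloor q/2\rfloor$. Since $(k+1)R<\lfloor q/2\rfloor$, the vector $u$ is a refutation. ∎

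### A.3 Obfuscated tables

We use two standard consequences of (A2).

*Puncturable pseudorandom functions* [BW13, SW14]. At every level $\kappa$, and for any polynomial input and output lengths, there is an efficient keyed function $F_K$ with the following property. For each input $\xi$, one can derive a punctured key that evaluates $F_K$ at all other inputs. Jointly with this key, $F_K(\xi)$ is $\approx_\kappa$ to an independent uniform string.

*Hard-core bits* [GL89]. There is an absolute constant $c_0\ge2$ with the following property. Suppose $\pi$ is one-way at level $c_0(\kappa+M)$, $s$ is a uniform input, and $W$ is a uniform binary matrix with $M$ rows. Then, jointly with $(\pi,\pi(s),W)$, the string $Ws$ is $\approx_{2\kappa}$ to an independent uniform string.

Let $S(\xi;\omega)$ be a circuit with input $\xi\in\{0,1\}^a$ and coins $\omega$. Let $C$ be a circuit with oracle gates, and let $\kappa\ge a$. We define $\mathrm{Tab}_\kappa(C,S)$ by drawing $K$ and obfuscating $C$ with the oracle
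$$\xi\mapsto S(\xi;F_K(\xi)).$$
Both $F$ and the obfuscator are taken at level $3\kappa$. We omit $C$ when it simply calls its oracle. Throughout, circuits are padded before obfuscation to a fixed polynomial size, large enough for all the circuits that replace them in the proofs.

A *leak* is a family of randomized circuits $A(\xi;\omega)$, one for each $\xi$, each with its own additional coins. The associated *leak list* is $(A(\xi;F_K(\xi)))_\xi$. The next lemma is the hybrid argument of [CLTV15], with leaks added.

**Lemma 3.** *Suppose all circuits have size $\mathrm{poly}(\kappa)$ and, for every $\xi$ and uniform $\omega$,*
$$(S_0(\xi;\omega),A_0(\xi;\omega))\approx_{3\kappa}(S_1(\xi;\omega),A_1(\xi;\omega)).$$
*Then $\mathrm{Tab}_\kappa(C,S_0)$ with the leak list of $A_0$ is $\approx_\kappa$ to $\mathrm{Tab}_\kappa(C,S_1)$ with the leak list of $A_1$.*

*Proof.* For $0\le j\le2^a$, let hybrid $j$ use $(S_1,A_1)$ on inputs $\xi<j$ and $(S_0,A_0)$ on the others. By (A1), the extreme hybrids are indistinguishable from the two distributions in the statement. We pass from hybrid $j$ to hybrid $j+1$ as follows.

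1. Puncture $K$ at $j$ and hardwire the oracle's value there. The circuit is equivalent for every fixed $K$, so (A1) applies even in the presence of the leaks.
2. Replace $F_K(j)$ by uniform coins, both in the hardwired value and in the leak at $j$. Everything else is computed from the punctured key.
3. Switch that value and leak from index $0$ to index $1$, using the hypothesis.
4. Undo steps 2 and 1.

Each reduction has size at most $2^\kappa\mathrm{poly}(\kappa)\le2^{3\kappa}$. The total advantage is at most $(5\cdot2^a+2)2^{-3\kappa}\le2^{-\kappa}$. ∎

## B Proofs for the linear model and the lock

### B.1 The linear model

*Proof of Proposition 1.* Index the coordinates of $G^q$ by $\mathbb Z_q$. Let $X$ be the cyclic shift, $(Xh)[x]=h[x-1]$. Let $\bar s\in G^q$ have entry $s$ at coordinate $0$ and zeros elsewhere. For the refutation $u$, put
$$a_{r,i}=\sum_{r'\le r}u_{r'}B_{r'i},\qquad \zeta=u^\top z .$$
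Let $\Sigma_i\subseteq\mathbb Z_q$ be the set of subset sums of $a_{R,1},\dots,a_{R,i}$. These sets are efficiently computable, $\Sigma_0=\{0\}$, and $\zeta\notin\Sigma_k$.

Write $y^r\in G^q$ for the $r$-th component of a label, with the convention $y^0=0$. For $0\le r\le R$, define
$$h_i^r=\bar s+\sum_{j\le i}y_{j,0}^r,\qquad y_{i,1}^r=h_i^r-X^{a_{r,i}}h_{i-1}^r .$$
For $r=0$ this agrees with the convention. For both values of $b$ we have
$$h_i^r=y_{i,b}^r+X^{ba_{r,i}}h_{i-1}^r. \tag{1}$$
Moreover, $y_{i,1}^r-y_{i,0}^r=(1-X^{a_{r,i}})h_{i-1}^r$. This proves item 2, and item 1 for (R4).

Define the tokens by $t_{r,i,x}=(D_{r,i,x},U_i)$, where
$$D_{r,i,x}=h_i^r-X^{u_rx}h_i^{r-1},$$
and $U_i$ is $h_i^R$ with its coordinates in $\Sigma_i$ set to zero. Item 1 for (R5) is immediate. For (R1), we have $t_{r,0,0}=0$.

For (R2), put $x'=x+bB_{ri}$. Using (1) and $a_{r,i}=a_{r-1,i}+u_rB_{ri}$, we obtain
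$$D_{r,i,x'}=y_{i,b}^r-X^{u_rx'}y_{i,b}^{r-1}+X^{ba_{r,i}}D_{r,i-1,x}.$$
If $\theta\notin\Sigma_i$, then $\theta-ba_{R,i}\notin\Sigma_{i-1}$, so (1) gives
$$U_i[\theta]=y_{i,b}^R[\theta]+U_{i-1}[\theta-ba_{R,i}].$$
The other coordinates of $U_i$ vanish. Hence the head of (R2) is linear in its body.

For (R3), iterate $h_k^r=D_{r,k,z_r}+X^{u_rz_r}h_k^{r-1}$, starting from $h_k^0=\bar s$. This gives $h_k^R=Y+X^\zeta\bar s$, where $Y$ is a sum of shifts of the vectors $D_{r,k,z_r}$. Since $\zeta\notin\Sigma_k$, reading coordinate $\zeta$ yields
$$s=U_k[\zeta]-Y[\zeta],$$
which is linear in the body of (R3). ∎

### B.2 Construction of the lock

**The group.** Generate an RSA key at level $\kappa'=c_0(\kappa+M)$, with $N$ of a fixed bit length. We may assume that every choice of coins gives a valid key, by falling back on a fixed key when generation fails. Let $\ell$ be twice the bit length of $N$, and set
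$$G=\mathbb Z_N^*\times\mathbb Z_{\lfloor2^\ell/N\rfloor},\qquad \pi(x,j)=(x^e,j).$$
We encode $(x,j)$ as the integer $x+jN$. All but a $2^{-\kappa'}$ fraction of the $\ell$-bit strings encode elements of $G$.

We write $G$ additively and apply $\pi$ coordinatewise. The map $\pi$ is a one-way automorphism, so it commutes with all integer-linear maps. Uniform elements of $G$ are drawn by rejection sampling, with the identity as a fallback. Polynomially many trials make the sampling error smaller than all the other errors below.

**The masks.** Draw $s\in G$ uniformly. The program below uses an oracle $\Delta$, defined on sequences of at most $k$ elements of $V$.

- On a prefix $c_{<i}=(c_1,\dots,c_{i-1})$ with $i\le k$, its value lies in $V$.
- On a full sequence $c\in V^k$, its value is a list of elements $\Delta_{r,i,x}(c)\in G^{2q}$, one for each token.

Let $S$ be the circuit that samples a uniform value of the appropriate type.

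Given $c$, we call $y$ *valid for* $(i,b)$ if $\pi(y)=c_i+b\,\pi(\Delta(c_{<i}))$. We call $t$ *valid for* $(r,i,x)$ if $t=\Delta_{r,i,x}(c)$.

**The program.** The circuit $C$ answers the following queries, and returns $\bot$ on anything else.

- **(Q0)** Given a prefix $c_{<i}$, return $\pi(\Delta(c_{<i}))$.
- **(Q1)** Given $c$ and $r$, return $\Delta_{r,0,0}(c)$.
- **(Q2)** Given $c$, indices $(r,i,x,b)$, a label valid for $(i,b)$ and a token valid for $(r,i-1,x)$, return $\Delta_{r,i,x+bB_{ri}}(c)$.
- **(Q3)** Given $c$ and tokens valid for $(1,k,z_1),\dots,(R,k,z_R)$, return $s$.
- **(Q4)** Given $s'$ with $\pi(s')=\pi(s)$, and $y_1,\dots,y_j\in V$ with $0\le j\le k$, return $\Delta(\pi(y_1),\dots,\pi(y_j))$.

Let $\kappa''$ be the maximum of $\kappa'$ and the input length of $\Delta$. The capsule is
$$\big(N,\ e,\ \pi(s),\ W,\ m\oplus Ws,\ \mathrm{Tab}_{\kappa''}(C,S)\big),$$
where $W$ is a uniform binary $M\times\ell$ matrix. Thus $\Delta(\xi)=S(\xi;F_K(\xi))$.

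**The rules.** The blocks are those of the skeleton over $G$, together with $c_1,\dots,c_k\in V$ and $\mathrm{out}$. For each $b$, a rule computes
$$c_i=\pi(y_{i,b})-b\,\pi(\Delta(c_{<i}))$$
from $y_{i,b}$ and $c_{<i}$, using (Q0). Rules (R1)–(R3) also read $c$, and use (Q1)–(Q3). Rule (R4) obtains $\Delta(c_{<i})$ from (Q4) and adds it to $y_{i,0}$, or subtracts it from $y_{i,1}$. Rule (R5) uses (Q4) with $j=k$. A last rule computes $\mathrm{out}$ from $s$ by removing $Ws$. On malformed inputs, the rules output the zero string.

**The trace.** Draw the $y_{i,0}$ uniformly, keep the chosen $s$, and set
$$c_i=\pi(y_{i,0}),\qquad y_{i,1}=y_{i,0}+\Delta(c_{<i}),\qquad t_{r,i,x}=\Delta_{r,i,x}(c),\qquad \mathrm{out}=m.$$
Every trace obeys every rule.

### B.3 Properties of the lock

*Proof of Proposition 2, (L1).* Use the short schedule of a solution $w$. Compute $c_i$ immediately after drawing $y_{i,w_i}$, and compute $\mathrm{out}$ last. There are $kRq\ell$ free bits.

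Except with probability $kRq\,2^{-\kappa'}\le 2^{-\kappa-1}$, all free blocks lie in $V$, and conditionally on this they are uniform in $V^k$. In a trace, $y_{i,w_i}$ equals $y_{i,0}$ plus a function of the earlier $y_{j,0}$. Hence $(y_{i,0})_i\mapsto(y_{i,w_i})_i$ is a bijection of $V^k$. Each choice of the free blocks in $V^k$ therefore comes from exactly one trace. The schedule reproduces that trace, because the trace obeys every rule. ∎

*Proof of Proposition 2, (L2).* The program contains $s$, so we cannot yet invoke the one-wayness of $\pi$. We remove $s$ in two steps, and then hide the message.

*Step 1: shift the masks.* Given $c$, consider the linear model of Proposition 1 at the point $(s,\pi^{-1}(c_1),\dots,\pi^{-1}(c_k))$. Denote its blocks by $y^*_{i,b}$ and $t^*_{r,i,x}$. Define
$$f(c_{<i})=y^*_{i,1}-y^*_{i,0},\qquad f(c)=(t^*_{r,i,x})_{r,i,x}.$$
Item 2 of Proposition 1 ensures that the first expression depends only on the prefix. The function $f$ is efficiently computable from $s$, the refutation and the RSA trapdoor.

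A uniform group element remains uniform after a shift. For each fixed RSA key and $s$, Lemma 3 with empty leaks therefore lets us replace the oracle $\Delta$ by $\Delta+f$. From now on, validity refers to this new oracle.

*Step 2: compute the same function without the secrets.* The function $f$ is integer-linear in $s$ and the preimages of its arguments. Consequently, $\pi\circ f$ is the same integer-linear function of $\pi(s)$ and the arguments themselves. We can thus compute $\pi\circ(\Delta+f)$ without $s$ or the trapdoor.

This answers (Q0). Since $\pi$ is injective, it also lets us perform all validity tests exactly. If $y$ is valid for $(i,b)$ and $t$ is valid for $(r,i,x)$, then
$$y-b\,\Delta(c_{<i})=y^*_{i,b},\qquad t-\Delta_{r,i,x}(c)=t^*_{r,i,x}.$$
To answer (Q1)–(Q3), remove the masks in this way and apply the linear map that Proposition 1 gives for the corresponding rule. For (Q1) and (Q2), then add the mask of the output token. For (Q3), the result is $s$ itself. An accepted query (Q4) contains $s$ and the required preimages, so there $f$ can be evaluated directly.

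We have described an equivalent circuit built only from $N,e,\pi(s),K$, the instance and its refutation. By (A1), we may obfuscate this circuit instead.

*Step 3: hide the message.* The capsule can now be produced from $(N,e,\pi(s),W,Ws)$. By the hard-core property, we may replace $Ws$ by an independent uniform string. The resulting law does not depend on $m$.

Applying the three steps to both messages costs at most $2(2^{-\kappa''}+2^{-3\kappa''}+2^{-2\kappa})\le2^{-\kappa}$. ∎

## C Proof of the lower bound for samplers

The rule systems in this Appendix and the next have size at most $\lambda^{c_1}$ for a constant $c_1$. Given $p$, we choose $\lambda=p^{\Omega(1)}$ so that Lemma 1 applies. We then choose $c$ small enough that $p^c\le\lambda/5$, and that running the learner and evaluating its output polynomially many times takes size at most $2^{\lambda/4}$. In particular, $n\le2^{\lambda/4}$.

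*Proof of Theorem 1.* For an instance $I$, take a lock of level $6\lambda$ with $M=\lambda$. Let $S(\tau;\omega)$ ignore its input $\tau\in\{0,1\}^\lambda$, parse $\omega$ as $(m,\omega')$, and return $\mathrm{Lock}(m;\omega')$. Draw $T=\mathrm{Tab}_{2\lambda}(S)$, with key $K$, and write $F_K(\tau)=(m_\tau,\omega'_\tau)$.

Add two blocks to the rule system of the lock: a *nonce* $\tau$, and the capsule, which is computed by the rule $T(\tau)$. An *ideal sample* is the image under $\mathrm{Ext}$ of a uniform $\tau$, the capsule $T(\tau)$, and $\mathrm{Trace}(m_\tau;\omega'_\tau)$. Ideal samples can be generated efficiently for any instance.

Consider the following experiment. Give the learner $n$ ideal samples, and draw one string from its sampler. Declare success if this string lies in
$$\mathcal E=\{\text{the nonce }\tau\text{ occurs in no training sample, and }\mathrm{out}=m_\tau\}.$$

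First let $I$ be refutable. The training nonces are distinct except with probability $2^{-\lambda/2}$, so fix distinct values for them. Apply Lemma 3 with $S_0=S_1=S$ and the following leaks.

- At a training nonce, both leaks return a trace.
- At any other nonce, $A_0$ returns the message, and $A_1$ returns an independent uniform string.

The hypothesis of the lemma follows from (L2). The experiment can be run from $T$ and the leak list of $A_0$ in size at most $2^{2\lambda}$. With the leak list of $A_1$ in its place, the final comparison succeeds with probability at most $2^{-\lambda}$. The success probability is therefore at most $2^{-\lambda/2}+2^{-\lambda}+2^{-2\lambda}$.

When run from the key $K$, the experiment has size below $2^\lambda$ and uses no refutation. By Lemma 2, passing to a uniform instance and conditioning on its solvability adds $O(2^{-\lambda})$ to the success probability.

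For a solvable instance, free $\tau$, compute the capsule, and run the schedule of (L1). By Lemma 1 this defines $\mu\in\mathcal B_p$, whose samples are within $2^{-6\lambda}$ of ideal ones. Averaging over $I$, $K$ and $T$, we find a network for which
$$\mathbb E\,\nu(\mathcal E)\le2^{1-\lambda/2}.$$
For every training set, on the other hand,
$$\mu(\mathcal E)\ge1-n2^{-\lambda}-2^{-6\lambda}\ge1-2^{-\lambda/2}.$$
By Markov's inequality, $d_{\rm TV}(\mu,\nu)\ge1-2^{-\lambda/5}$ with probability at least $1-2^{-\lambda/5}$. ∎

## D Proofs for entropy and density estimation

### D.1 Hidden entropy

*Proof of Theorem 2.* We use an instance $I$ for the locks, and the skeleton of a second instance $I'$ over $G=\mathbb F_2^\lambda$.

**Two linear spaces.** Let $\mathcal X_0$ be the space of skeleton assignments in which $y_{i,0}=y_{i,1}$ for all $i$, and the secret and all tokens are zero. It is defined for every $I'$. When $I'$ has a refutation, let $\mathcal X_1$ be its linear model.

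On either space $\mathcal X_b$, the head of rule $j$ is a linear function $L_j^b$ of its body. The free blocks of a short schedule parametrize $\mathcal X_0$ bijectively. The free blocks of the long schedule parametrize $\mathcal X_1$ bijectively, and contain $\lambda$ more bits.

**Hiding one assignment.** Let $\kappa$ be $7\lambda$ plus the largest length of a body. Use locks for $I$ at level $3\kappa$, with all heads padded to a common message length.

The circuit $S_b$ draws a uniform skeleton assignment $\beta$, which serves as a one-time pad. For each rule $j$ it forms
$$\phi_j(\xi)=L_j^b(\xi+\beta_{\mathrm{body}(j)})+\beta_{\mathrm{head}(j)},\qquad
\Gamma_j=\mathrm{Tab}_\kappa\big(\xi\mapsto\mathrm{Lock}(\phi_j(\xi))\big),$$
using independent keys. It outputs $\Gamma=(\Gamma_j)_j$.

The leak $A_b$ knows the coins of $S_b$. It draws $\chi$ uniformly from $\mathcal X_b+\beta$. It returns $\chi$ and, for each $j$, a trace for the capsule $\Gamma_j(\chi_{\mathrm{body}(j)})$. The message in this capsule is $\chi_{\mathrm{head}(j)}$.

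We claim that, when both instances are refutable,
$$(S_0,A_0)\approx_{6\lambda}(S_1,A_1). \tag{2}$$
Fix $b$, $\beta$ and $\chi$. For one $j$ at a time, replace $\phi_j$ by the constant function with value $\chi_{\mathrm{head}(j)}$. Lemma 3 justifies each replacement. At the input $\chi_{\mathrm{body}(j)}$, the joint law of the capsule and its trace is unchanged. At every other input nothing is leaked, and (L2) applies.

After all the replacements, the joint law depends only on $\chi$. Because of the pad, $\chi$ is uniform for both values of $b$. The total advantage is $\mathrm{poly}(\lambda)2^{-\kappa}\le2^{-6\lambda}$, which proves (2).

**The networks.** Regard $S_b$ as a circuit that ignores an input $\tau\in\{0,1\}^\lambda$, and draw $T=\mathrm{Tab}_{2\lambda}(S_b)$ with key $K$. The blocks of our rule system are $\tau$, $\Gamma$, the skeleton blocks of $I'$, and, for each $j$, a capsule together with its own copy of the lock blocks. The rules are as follows.

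- Compute $\Gamma=T(\tau)$.
- Compute capsule $j$ by evaluating $\Gamma_j$ on the body of skeleton rule $j$, using a universal circuit.
- Apply the rules of lock $j$.
- Copy the output block of lock $j$ to the head of skeleton rule $j$.

Given the instances, this system depends on $b$ only through $T$. An ideal sample is obtained from a uniform $\tau$ and the leak $A_b$ with coins $F_K(\tau)$, by computing $\Gamma$ and the capsules and applying $\mathrm{Ext}$.

For $b=0$, draw both instances uniformly, conditioned on being solvable, and take a short schedule of $I'$. For $b=1$, draw $I$ in the same way, draw $I'$ with its refutation by Lemma 2, and take the long schedule.

We extend this skeleton schedule to the whole system. First free $\tau$ and compute $\Gamma$. Whenever the skeleton schedule calls rule $j$, compute capsule $j$, run the schedule of (L1) on it, and copy the output. At the end, compute and open the capsules of the unused rules. Let $\mu_b$ be the image of the resulting law under $\mathrm{Ext}$.

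Item 1 follows from Lemma 1. Every lock is run exactly once for either value of $b$, so the numbers of free bits are $H$ and $H+\lambda$, where $H$ depends only on $\lambda$. This gives item 2. Coupling the locks with their traces one at a time shows that a sample from $\mu_b$ is within $\mathrm{poly}(\lambda)2^{-3\kappa}$ of an ideal sample.

**Indistinguishability.** Replace the $n$ samples by ideal ones, and drop the conditioning on solvability. This costs $O(2^{-\lambda})$. Now consider four experiments, in which refutable instances are drawn by Lemma 2.

| Experiment | $I$ | $I'$ | $b$ |
|---|---|---|---|
| 1 | uniform | uniform | 0 |
| 2 | refutable | refutable | 0 |
| 3 | refutable | refutable | 1 |
| 4 | uniform | refutable | 1 |

Experiments 1 and 2 use neither refutation, and experiments 3 and 4 use only that of $I'$. By Lemma 2, the advantage within each of these pairs is $O(2^{-\lambda})$.

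To compare experiments 2 and 3, fix the instances and the $n$ nonces. The nonces are distinct except with probability $2^{-\lambda/2}$. When they are distinct, the samples are efficiently computable from $T$ and $n$ entries of its leak list. By (2) and Lemma 3, the advantage is then at most $2^{-2\lambda}$.

The total advantage is $O(2^{-\lambda/2})\le2^{-\lambda/4}$, which proves item 3. ∎

### D.2 Evaluators

*Proof of Theorem 3.* Suppose that such a learner exists. Given samples from $\mu_b$, replace each by $0$ with probability $1/2$. This produces samples from $\bar\mu_b=\frac12\delta_0+\frac12\mu_b\in\mathcal B_p$. Run the learner to obtain $E$. Then take $\lambda$ fresh samples from $\mu_b$, and accept if $E(0)$ is finite and one of them satisfies
$$E(\sigma)-E(0)\le H+5. \tag{3}$$
Consider the event $d_{\rm TV}(\bar\mu_b,\nu)\le1/3$, which has probability at least $2/3$. On this event, $\n(0)\ge1/6$, where $\n(0)=\nu(\{0\})$.

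Let $b=0$, and let $\theta$ be the fraction of the support of $\mu_0$ on which $\nu(\sigma)<2^{-H-3}=\bar\mu_0(\sigma)/4$. Then $\frac38\theta\le\frac13$, so $\theta\le8/9$. Every other point of the support satisfies (3), by Definition 1. The test therefore accepts with probability at least $2/3-(8/9)^\lambda$.

Let $b=1$. On the same event, (3) implies
$$\nu(\sigma)\ge2^{-H-7}\nu(0)\ge2^{-H-10}.$$
At most $2^{H+10}$ points have this property, and their mass under $\mu_1$ is at most $2^{10-\lambda}$. The test therefore accepts with probability at most $1/3+\lambda2^{10-\lambda}$.

The gap between the two cases contradicts Theorem 2. ∎

### D.3 Finite interaction strength

*Proof of Corollary 1.* Put $\eta=e^{-2\gamma/3}$, and suppose that $1\le n<1/(20p\eta)$. Given any $\mu\in\mathcal B_p$, define $\mu^\eta$ by flipping the output of each table independently with probability $\eta$.

All entries of the new tables lie in $[\eta,1-\eta]$, and each variable occurs in at most three tables. The strength of $\mu^\eta$ is therefore at most $\frac32\ln(1/\eta)=\gamma$.

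The natural coupling gives $d_{\rm TV}(\mu,\mu^\eta)\le p\eta<1/20$, and the two lists of $n$ samples are within $np\eta<1/20$ of each other. On samples from $\mu$ itself, the learner thus achieves error at most $3/10$ with probability at least $17/20$. This contradicts Theorem 1 if it outputs a sampler, and Theorem 3 if it outputs an evaluator. ∎
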